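# ON THE EXACT ASYMPTOTIC MINIMAX RISK FOR UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

Consider the unimodal densities, with known or unknown mode, below an integrable unimodal envelope which satisfies an integral condition. No smoothness is assumed. For the loss $\int|T-f|^p$, $1\le p<3$, the local minimax risk at $f$, multiplied by $n^{p/3}$, has the limit $\kappa_p\int(f|f'|)^{p/3}$, and one sequence of estimates attains it at every $f$. The constant $\kappa_p$ is characterized by finite-dimensional normal problems, but is not found in closed form. The exact asymptotic minimax risk of the whole family follows, and the integral condition is necessary for this rate. For decreasing densities with a given bound and bounded support, with loss measured in the Lévy metric, the constant is explicit. There the maximum likelihood estimate needs asymptotically twice as many observations as a minimax estimate.

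*AMS 2020 subject classifications.* Primary 62G07, 62C20; Secondary 62G20.

*Key words and phrases.* Unimodal density, local asymptotic minimax risk, exact constant, upper semicontinuity, Lévy metric, maximum likelihood estimate.

## 1. Introduction

Reiss [15] studied unimodal densities by means of a metric of Lévy type. He showed that families with bounded modes are relatively compact. From this he deduced, under two integrability conditions, the consistency of maximum likelihood estimates (m.l. estimates) in families lying below an envelope. In parametric theory the step after consistency is efficiency: a lower bound for the risk on every neighborhood, and estimates which reach it everywhere. We take this step for unimodal densities.

The order of the risk is known. For the decreasing densities on $[0,L]$ bounded by $S$, Birgé [2], [3] placed the minimax $L_1$ risk between $0.195$ and $1.95$ times $(\log(1+SL)/n)^{1/3}$, provided $\log(1+SL)\ge1.31$ and $n\ge39\log(1+SL)$. The recent survey [16, Theorem 2.5] records the same factor of ten. Birgé [4] showed that an unknown mode does not change the order. Cator [6] proved pointwise optimality of Grenander's m.l. estimate [10] up to constants. The functional $\int(f|f'|)^{1/3}$ is known to govern the $L_1$ error of that estimate at a fixed smooth density [11].

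Exact minimax constants are known for ellipsoids with quadratic loss [14], for Hölder classes with supremum loss [13], and, through a variational problem, for Besov bodies [8]. We know of no such result for monotone or unimodal densities.

Section 2 contains the compactness and semicontinuity statements we need. The lower bound is proved in Section 3, and Section 4 provides preliminary estimates. In Section 5 these are corrected so as to attain the bound at all densities simultaneously (see (5.1)). For $L_1$ loss the result is a corrected m.l. estimate which uses neither the mode nor the envelope. In (5.5) we show that Birgé's minimax risk, multiplied by $n^{1/3}$, converges, and we find the exact dependence of the limit on $S$ and $L$. Section 6 treats Reiss's Lévy metric as the loss.

The results have the following limitations. For $\kappa_1$ we obtain bounds and an approximation with a rate (see (5.6)), but no closed form. The optimal estimates need not be unimodal probability densities, and their construction is not meant for computation. The efficiency of the m.l. estimate itself is determined only for the Lévy metric.

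Throughout, $1\le p<3$ and $\alpha=p/3$. A function is unimodal with mode $M$ if it is non-decreasing on $]-\infty,M[$ and non-increasing on $]M,\infty[$. For the true density we use the lower semicontinuous version. We write $d_1(f,g)=\int|f-g|$, $\|\cdot\|$ for the supremum norm, $|K|$ for Lebesgue measure, and $\operatorname{osc}_I$ for the oscillation on the interior of an interval $I$. The letter $C$ denotes constants depending at most on $p$.

An estimate $T_n$ is a jointly measurable real function of $x$ and of $n$ independent observations with density $f$. Put
$$R(T_n,f)=E_f\int|T_n-f|^p\,dx,\qquad R_n(\mathscr G)=\inf_{T_n}\sup_{f\in\mathscr G}R(T_n,f).$$

(1.1) An *envelope* is a function $\psi\ge0$, unimodal with mode $0$, such that $1<\int\psi<\infty$. The family $\mathscr H(\psi)$ consists of all unimodal probability densities $f\le\psi$ a.e., whatever their mode. The family $\mathscr H^0(\psi)$ consists of those with mode $0$. By $\mathscr H$ we mean either of the two, with the metric $d_1$.

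The integral condition is
$$\int\psi(x)^{2\alpha}|x|^{-\alpha}\,dx<\infty.\tag{1.2}$$
It holds, for example, if $\psi$ is bounded and $\psi(x)=O(|x|^{-1-\varepsilon})$ for some $\varepsilon>0$.

(1.3) For unimodal $f$ put $J(f)=\int(f|f'|)^\alpha\,dx$, where $f'$ is the derivative, which exists almost everywhere.

(1.4) Let $\Theta(k,v)=\{\theta\in\mathbb R^k\mid v\ge\theta_1\ge\dots\ge\theta_k\ge0\}$, and let $Z$ be standard normal in $\mathbb R^k$. Define
$$r(k,v)=\inf_t\sup_{\theta\in\Theta(k,v)}E\sum_{i=1}^k|t_i(\theta+Z)-\theta_i|^p,\qquad \kappa_p=\sup_{k\ge1,\,v>0}\frac{r(k,v)}{k^{1-\alpha}v^\alpha}.$$

Clearly $\kappa_p>0$. Finiteness is shown in (4.2). Two standard facts will be used.

(1.5) The rules $t$ may be taken with values in $[0,v]^k$. Their risk functions are then equicontinuous, so by the minimax theorem $r(k,v)$ is the supremum of the Bayes risks of finitely supported priors. The infimum may also be restricted to continuous rules. Indeed, the normal densities involved have an integrable upper bound, and a bounded rule can be approximated by continuous ones in the corresponding $L_1$ space.

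## 2. Compactness and semicontinuity

The first statement is essentially contained in [15, (2.11), (2.12)].

**(2.1) PROPOSITION.** *Let $f_n\in\mathscr H$ have mode $M_n$, with $M_n=0$ in the case of $\mathscr H^0(\psi)$. Along a subsequence, $M_n\to M\in\mathbb R$ and $f_n$ converges to some $f\in\mathscr H$ with mode $M$, both in $d_1$ and at all continuity points $x\ne M$ of $f$. In particular, $\mathscr H$ is compact.*

PROOF. If $M_n\neq0$, then $f_n\le\min\{\psi,\psi(M_n/2)\}$ a.e. The integral of this bound tends to zero as $|M_n|\to\infty$, so the modes are bounded. Since $f_n(x)\le1/|x-M_n|$, Helly's theorem applies on both sides of a limit $M$ of the modes. Domination by $\psi$ gives convergence in $d_1$. ∎

We call the intervals $D=\pm\,]2^i,2^{i+1}]$, $i\in\mathbb Z$, *shells*, and put $S_D=\psi(\pm2^{i-1})$. By monotonicity of $\psi$, condition (1.2) implies
$$\sum_D|D|^{1-\alpha}S_D^{2\alpha}<\infty.\tag{2.2}$$

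**(2.3) PROPOSITION.** *Assume (1.2) and let $f_n\to f$ in $\mathscr H$. Define $u_n$ in one of the following ways.*

(a) *$u_n=f_n|f_n'|$.*

(b) *Let $\ell_n\to0$, and take any collection of intervals $I=\,]i\ell_n,(i+1)\ell_n[$, $i\ne-1,0$, on each of which $f_n$ is monotone. Put $u_n=\operatorname{osc}_I(f_n^2/2)/|I|$ on these intervals and $u_n=0$ elsewhere.*

*Then $\limsup\int u_n^\alpha\le J(f)<\infty$. In particular, $J$ is upper semicontinuous on $\mathscr H$.*

PROOF. By passing to subsequences we may assume the conclusion of (2.1). An interval in (b) which meets a shell $D$ lies in a half-line where $f_n\le S_D$. Hence $\int_Du_n\le S_D^2$ in both cases. Hölder's inequality gives
$$\int_Ku_n^\alpha\le|K|^{1-\alpha}S_D^{2\alpha}\qquad(K\subset D).$$
By (2.2), $J$ is bounded on $\mathscr H$. Moreover, at an arbitrarily small cost, uniformly in $n$, we may discard all but finitely many shells and a neighborhood of $M$.

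It remains to treat a compact interval $K\not\ni M$ whose endpoints are continuity points of $f$. Divide $K$ at continuity points into intervals $Q$, and put $u=\operatorname{osc}_Q(f^2/2)/|Q|$ on $Q$. For large $n$ the $f_n$ are monotone on a fixed neighborhood of $K$, so $\limsup\int_Qu_n\le\int_Qu$. By Hölder's inequality on each $Q$,
$$\limsup\int_Ku_n^\alpha\le\int_Ku^\alpha.$$
As the mesh tends to zero, $u\to f|f'|$ a.e. and $\int_Ku$ stays bounded. Since $\alpha<1$, the functions $u^\alpha$ are uniformly integrable. Thus $\int_Ku^\alpha\to\int_K(f|f'|)^\alpha$. ∎

## 3. The lower bound

We place independent copies of the problem (1.4) along the graph of $f$. This is the scheme of Assouad [1] and Birgé [2], with nearly least favorable priors in place of two-point priors. Condition (1.2) is not needed here.

**(3.1) THEOREM.** *Let $\psi$ be an envelope, let $f\in\mathscr H$ with $J(f)>0$, and let $\mathscr U$ be a neighborhood of $f$ in $\mathscr H$. Then*
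$$\liminf n^\alpha R_n(\mathscr U)\ge\kappa_pJ(f).$$

PROOF. (i) We first make room below the envelope. If $0$ is a mode of $f$, put $\bar f=\psi$ and $M=0$. Otherwise let $M$ be a mode of $f$ and put $\bar f=\min\{\psi,\sup f\}$. In the second case $\psi\ge\sup f$ between $0$ and $M$. So both $0$ and $M$ are modes of $\bar f$, and in particular $\bar f\ne f$.

In either case $f\le\bar f\le\psi$ and $\int\bar f>1$. Let $f_t$ be $(1-t)f+t\bar f$ divided by its integral. Then $f_t\to f$ in $\mathscr H$ as $t\downarrow0$. Since $f'$ and $\bar f'$ never have opposite signs, $\liminf J(f_t)\ge J(f)$. We may therefore assume that $f\le c\psi$ for some $c<1$.

(ii) Fix $k$, $v$ and a finitely supported prior $\pi$ on $\Theta(k,v)$, with Bayes risk $r_\pi$. Fix also $\eta>0$ and $J'<J(f)$. If $f(x)>0$ and $f'(x)\ne0$, then for rational $a$ and $s$ slightly below $f(x)$ and $|f'(x)|$, and for some $h_0>0$,
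$$a\le f(x+h)\le(1+\eta)a,\qquad|f(x+h)-f(x)|\ge sh\qquad(0\le h\le h_0).\tag{3.2}$$
By inner regularity there are finitely many disjoint compact sets $K$, each strictly on one side of $M$, such that (3.2) holds on $K$ with fixed numbers $a_K,s_K,h_0$, and
$$\sum_K|K|(a_Ks_K)^\alpha>J'.$$

For each $K$ define $w$ by $w^3=(1+\eta)a_Kv^2/(ns_K^2k^2)$. Cover $K$ from left to right by disjoint intervals $[x,x+kw[$ with $x\in K$. There are at least $|K|/(kw)$ of them. For large $n$ the intervals belonging to different $K$ are disjoint, and all of them avoid $M$. On such an interval put
$$b=\min\{f(x),f(x+kw)\},\qquad\sigma=(b/(nw))^{1/2}.$$
By (3.2),
$$v\sigma\le|f(x+kw)-f(x)|,\qquad\sigma\ge(1+\eta)^{-1/6}\Big(\frac{a_Ks_Kk}{nv}\Big)^{1/3}.\tag{3.3}$$

Divide the interval into $k$ cells of length $w$, numbered away from $M$. Draw $\theta$ from $\pi$ and replace $f$ by $b+\sigma\theta_i$ on cell $i$. Do this independently on all the intervals.

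By (3.3) the resulting function $g$ is unimodal with mode $M$. Uniformly in the draws, $g\le(1+o(1))f$ and $d_1(g,f)=O(n^{-1/3})$. Hence $g/\int g\in\mathscr U$ for large $n$, and we have a prior on $\mathscr U$.

(iii) To bound the Bayes risk on one interval from below, we may reveal the draws on all the others. Write $m_\theta=\int g$ and $f_\theta=g/m_\theta$ as functions of the remaining draw. Then $m_0\to1$ and $m_\theta-m_0=w\sigma\sum\theta_i=O(n^{-2/3})$. On cell $i$ we therefore have
$$f_\theta=b/m_0+\sigma(\theta_i+o(1)).$$

Let $N_i$ be the count in cell $i$. Under $f_0$, the vector with coordinates $Z_{n,i}=(N_i-EN_i)\sigma/b$ converges in law to $Z$. The likelihood ratio $\rho_\theta$ of $f_\theta$ to $f_0$ satisfies
$$\log\rho_\theta=\sum_iN_i\log\Big(1+\frac{\sigma\theta_i}b\Big)-n\log\frac{m_\theta}{m_0}=\sum_i\theta_iZ_{n,i}-\frac12\sum_i\theta_i^2+o_P(1).$$
The conditional Bayes risk on the interval is at least
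$$w\sigma^p\sum_iE_{f_0}\inf_{t\in\mathbb R}\sum_\theta\pi(\theta)\rho_\theta\,|t-\theta_i-o(1)|^p.$$
Each infimum is a nonnegative continuous function of the likelihood ratios and the target values. By Fatou's lemma for convergence in law, the expression is at least $w\sigma^p(r_\pi-o(1))$. This holds along any sequence of intervals and revealed draws, and hence uniformly.

Summing over the intervals and using (3.3), we obtain
$$\liminf n^\alpha R_n(\mathscr U)\ge(1+\eta)^{-p/6}J'\,\frac{r_\pi}{k^{1-\alpha}v^\alpha}.$$
The assertion follows from (1.4) and (1.5). ∎

## 4. Preliminary estimates

The correction in Section 5 requires estimates whose normalized errors are uniformly integrable.

(4.1) Estimates $\hat f_n$ are called *preliminary for $\psi$* if the errors $e_n=n^{1/3}|\hat f_n-f|$ satisfy, for every sequence $t_n\to\infty$,
$$\sup_{f\in\mathscr H(\psi)}E_f\int e_n^p\,1\{e_n>t_n\text{ or }|x|>t_n\}\,dx\to0.$$

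For general $p$ we use level-dependent thresholding, in the manner of [7].

**(4.2) PROPOSITION.** *Under (1.2) there are preliminary estimates whose maximal risk on $\mathscr H(\psi)$ is $O(n^{-\alpha})$. Consequently $\kappa_p<\infty$.*

PROOF. Fix $q\in\,]p,3[$ and a shell $D$. We construct an estimate on $D$ with
$$E\int_De_n^q\le C|D|(S_D^2/|D|)^{q/3}.\tag{$*$}$$
Put $m=nS_D|D|$. If $m\le8$, the zero estimate will do. Otherwise map $D$ affinely onto $[0,1]$, and let $g$ correspond to $f/S_D$. Then $0\le g\le1$, the variation of $g$ is at most $2$, and $(*)$ reads $E\|\hat g-g\|_q^q\le Cm^{-q/3}$.

Let $g_j$ be obtained by averaging $g$ over the dyadic intervals of length $2^{-j}$. Let $\hat g_j$ be $2^j/m$ times the corresponding count. Then $\|g-g_j\|_1\le2^{1-j}$. For $2^j\le m$ and every fixed $r\ge1$, Rosenthal's inequality gives $E|\hat g_j(x)-g_j(x)|^r\le C_r\sigma_j^r$, where $\sigma_j=(2^j/m)^{1/2}$.

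Let $j_0$ and $j_1$ be the integer parts of $\frac13\log_2m$ and $\log_2m$. For $j=j_0+i\le j_1$ with $i\ge1$, put
$$d_j=g_j-g_{j-1},\qquad\hat d_j=\hat g_j-\hat g_{j-1},\qquad t_j=2^{\gamma i}\sigma_j.$$
Define $\hat g=\hat g_{j_0}+\sum_j\operatorname{sgn}(\hat d_j)(|\hat d_j|-t_j)_+$. The term of index $j$ differs from $d_j$ by at most $\min\{|d_j|,2t_j\}+(|\hat d_j-d_j|-t_j)_+$. The expected integral of the $q$th power of this bound is at most a constant times
$$2^{-j}t_j^{q-1}+\sigma_j^rt_j^{q-r}\le2m^{-q/3}\big(2^{i((q-1)(1/2+\gamma)-1)}+2^{i(q/2-\gamma(r-q))}\big).$$
Since $q<3$, both exponents are negative if $\gamma>0$ is small and $r$ is large. Also $\sigma_{j_0}\le m^{-1/3}$ and $\|g-g_{j_1}\|_q^q\le4/m$. Minkowski's inequality gives $(*)$.

By Jensen's inequality, $E\int_De_n^p\le C|D|^{1-\alpha}S_D^{2\alpha}$, which is summable by (2.2). On each fixed shell the contribution to (4.1) tends to zero by $(*)$. Dominated convergence gives (4.1). Comparison with (3.1) shows that $\kappa_p<\infty$. ∎

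For $p=1$ the m.l. estimate can be used instead. Let $F_n$ be the empirical distribution function, and let $m$ be a point which is not an observation. Let $\hat F_n^m$ be the greatest convex minorant of $F_n$ to the left of $m$ and its least concave majorant to the right. The left derivative $\hat f_n^m$ is a version of the m.l. estimate for the mode $m$.

**(4.3) LEMMA.** *Let $f$ have mode $M$, and let $x>M$, $h>0$. Put either $y=f(x+h)$ and $\xi=(y-\hat f_n^M(x))_+$, or, if $x-h>M$, $y=f(x-h)$ and $\xi=(\hat f_n^M(x)-y)_+$. In both cases*
$$E\xi^2\le\frac{4y}{nh},\qquad P(\xi>z)\le\exp\Big(-\frac{nhz^2}{2(y+z)}\Big)\quad(z>0).$$

PROOF. We have
$$\hat f_n^M(x)=\inf_{M\le u<x}\ \sup_{v\ge x}\frac{F_n(v)-F_n(u)}{v-u}.$$
Take $v=x+h$ in the first case and $u=x-h$ in the second. The remaining intervals have one fixed endpoint and length $t\ge h$. Their probability is at least $yt$ in the first case and at most $yt$ in the second. Thus $\xi=0$ a.s. unless $0<yh\le1$, and then
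$$\xi\le y\sup_{yh\le s\le1}\big(\mp(\Gamma_n(s)/s-1)\big)_+$$
for a uniform empirical distribution function $\Gamma_n$. The process $\Gamma_n(s)/s$ is a reversed martingale. Doob's $L_2$ inequality gives the first bound. The second follows from Doob's inequality for the exponential and Bernstein's bound for the binomial moment generating function. ∎

Following Birgé [4], we choose the mode by minimum distance. Among the rationals which are not observations, let $\hat M$ be the first, in a fixed enumeration, at which $\|\hat F_n^m-F_n\|$ is within $1/n$ of its infimum.

**(4.4) PROPOSITION.** *For $p=1$, the estimates $\hat f_n^{\hat M}$ are preliminary for every envelope satisfying (1.2).*

PROOF. Let $f$ have mode $M$ and distribution function $F$. Put $\Delta_n=\|F_n-F\|$, so that $E\Delta_n\le Cn^{-1/2}$. Marshall's lemma [16, Lemma 2.3], applied on each side of $M$, gives $\|\hat F_n^M-F\|\le\Delta_n$.

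We recall Birgé's comparison. For $m<m'$, the difference $\hat f_n^m-\hat f_n^{m'}$ is nonnegative to the left of $m$, non-increasing between $m$ and $m'$, and nonpositive to the right of $m'$. Its $L_1$ norm therefore equals $2\|\hat F_n^m-\hat F_n^{m'}\|$. Since $\hat F_n^m$ is continuous in $m$ between observations,
$$d_1(\hat f_n^{\hat M},\hat f_n^M)\le8\Delta_n+2/n.$$
For $a,b\ge0$ we have
$$(a+b)1\{a+b>t\}\le2a+2b\,1\{b>t/2\}.\tag{4.5}$$
Hence it suffices to verify (4.1) for $\hat f=\hat f_n^M$. Marshall's lemma also gives, for every interval $Q$,
$$\int_Q|\hat f-f|\le2\int_Q(f-\hat f)_++2\Delta_n.\tag{4.6}$$

Fix a shell $D$, and let $S=S_D$ and $h\le|D|/2$. For almost all $x\in D$ with $|x-M|>h$, Lemma (4.3) and its mirror image yield
$$|\hat f(x)-f(x)|\le|f(x-h)-f(x+h)|+\xi(x),\qquad E\xi(x)^2\le8S/(nh).$$
The first term has integral at most $4hS$ over $D$. On $D\cap[M-h,M+h]$ the integral of $(f-\hat f)_+$ is at most $2hS$. Taking $h=(|D|^2/(nS))^{1/3}$, we find
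$$E\int_D(f-\hat f)_+\le9(S|D|)^{2/3}n^{-1/3}.$$
If this choice of $h$ is not permitted, then $nS|D|<8$, and the same bound follows from $f\le S$. The shells with $|i|>i_0$ form, up to a point, three intervals. By (4.6) and (2.2), their contribution to $E\int e_n$ is uniformly small when $i_0$ and $n$ are large.

On each remaining shell take $h=\tau n^{-1/3}$. The bounds above and (4.6) show that $e_n\le a+b$, where
$$E\int_Da\le8\tau S+o(1),\qquad E\int_Db^2\le8S|D|/\tau.$$
By (4.5), the contribution of $D$ to (4.1) is at most $16\tau S+o(1)$. Let $\tau\to0$. ∎

## 5. Efficient estimates

For $\mathscr G\subset\mathscr H$, let $\mathscr G^\circ$ and $\bar{\mathscr G}$ be the interior and the closure in $\mathscr H$. A supremum over the empty set is zero.

**(5.1) THEOREM.** *Let $1\le p<3$, and let the envelope $\psi$ satisfy (1.2). There is one sequence of estimates $T_n$ such that, for every nonempty $\mathscr G\subset\mathscr H$,*
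$$\kappa_p\sup_{\mathscr G^\circ}J\le\liminf n^\alpha R_n(\mathscr G)\le\limsup n^\alpha\sup_{f\in\mathscr G}R(T_n,f)\le\kappa_p\max_{\bar{\mathscr G}}J.$$
*For $p=1$ the sequence can be chosen independently of $\psi$.*

The proof uses two lemmas. The first shows that the range and direction of the vector in (1.4) need not be known. Write $\mathbf1=(1,\dots,1)$.

**(5.2) LEMMA.** *For every $\eta>0$ there are an integer $k$, a Borel map $A:\mathbb R^k\to\mathbb R^k$, and an event $G$ determined by $Z$ with $P(G)\ge1-\eta$, such that:*

(a) *$A$ is continuous almost everywhere, $A(y+t\mathbf1)=A(y)+t\mathbf1$, and $\min y-1\le A_i(y)\le\max y+1$;*

(b) *for every non-increasing or non-decreasing $\theta\in\mathbb R^k$,*
$$\frac1kE\,1_G\sum_i|A_i(\theta+Z)-\theta_i|^p\le\kappa_p\Big(\frac{|\theta_1-\theta_k|}k\Big)^\alpha+\eta.$$

PROOF. Choose $c\in\,]0,1/5]$ with $(5c)^p\le\eta/2$. Let $G$ be the event that the means of the first $m$ and of the last $m$ coordinates of $Z$ both lie in $[-c,c]$. Take $m$ so large that $P(G)\ge1-\eta$, and let $k>2m$.

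Let $y'$ and $y''$ be the corresponding means of $y$. Put $a=\min\{y',y''\}-c$, and let $v$ be the least multiple of $c$ which is at least $|y'-y''|+2c$. For each possible $v$, use (1.5) to fix a continuous rule, with coordinates in $[0,v]$, whose maximal risk on $\Theta(k-2m,v)$ is at most $r(k-2m,v)+1$.

Apply this rule to the $k-2m$ middle coordinates of $y-a\mathbf1$, read in reverse order if $y'<y''$, and add $a$. This defines the middle coordinates of $A(y)$. For the outer coordinates put $A_i(y)=y_i$. Then (a) holds.

Condition on the outer coordinates. On $G$ the middle coordinates of $\theta$ lie in $[a,a+v]$, and $v\le|\theta_1-\theta_k|+5c$. If the chosen direction is correct, the conditional risk on the middle coordinates is at most $\kappa_pk^{1-\alpha}v^\alpha+1$. If it is wrong, then $|y'-y''|\le2c$, and the loss there is at most $k(5c)^p$. Hence the left side of (b) is at most
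$$\kappa_p(|\theta_1-\theta_k|/k)^\alpha+\kappa_pk^{-\alpha}+\eta/2+(1+2mE|Z_1|^p)/k.$$
Take $k$ large. ∎

The second lemma transfers this rule to densities. We take square roots of cell counts, as in [5]. The truncation of the loss makes the resulting bound uniform.

**(5.3) LEMMA.** *For every integer $j\ge1$ there are estimates $\varphi_n$, numbers $\ell_n\to0$ and an integer $n_j$ with the following property. Let $n\ge n_j$, and let $f$ be any probability density which is monotone and at most $j^4$ on a block $I=\,]i\ell_n,(i+1)\ell_n[$. Then*
$$E\int_I\min\{n^{1/3}|\varphi_n-f|,j\}^p\le\kappa_p|I|^{1-\alpha}\big(\operatorname{osc}_I(f^2/2)\big)^\alpha+j^{-3}\big(|I|+2\operatorname{osc}_I\sqrt f\big).$$

PROOF. Choose $\tau>0$ with $2pj^{p+1}\tau\le j^{-3}$. Then choose $\eta>0$ with $\eta(j^p+(j^4/\tau)^{p/2})<j^{-3}$, and take $k$ and $A$ from (5.2). Put $w=\tau n^{-1/3}$ and $\ell_n=kw$.

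Divide each block into $k$ cells of length $w$, with counts $N_i$. Put $Y_i=2\sqrt{N_i}$, and define
$$\varphi_n=A_i(Y)^2/(4nw)\quad\text{on cell }i.$$

Let $\bar f$ be the cellwise average of $f$. The function $u\mapsto\min\{|u|,j\}^p$ has Lipschitz constant $pj^{p-1}$, and
$$n^{1/3}\int_I|f-\bar f|\le\tau\operatorname{osc}_If\le2\tau j^2\operatorname{osc}_I\sqrt f.$$
With $\omega=|I|^{-1}\operatorname{osc}_I\sqrt f$, it therefore suffices to prove that for large $n$
$$\frac1{|I|}E\int_I\min\{n^{1/3}|\varphi_n-\bar f|,j\}^p\le\kappa_p\Big(\frac{\operatorname{osc}_I(f^2/2)}{|I|}\Big)^\alpha+j^{-3}(1+\omega).\tag{$**$}$$

Suppose that $(**)$ fails along a sequence of sample sizes, densities and blocks. Its left side is at most $j^p$, so $\omega$ is bounded. The vector with coordinates $\theta_i=2\sqrt{EN_i}$ is monotone, and $|\theta_1-\theta_k|\le2k\tau^{3/2}\omega$. Along a subsequence, $\omega\to\omega_0$, $\theta-\theta_1\mathbf1\to\vartheta$, and the values of $f$ on $I$ tend uniformly to some $a\in[0,j^4]$. The right side of $(**)$ then tends to
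$$\kappa_p(2a^{3/2}\omega_0)^\alpha+j^{-3}(1+\omega_0).$$

Since $E(Y_i-\theta_i)^2\le4$, property (5.2)(a) shows that $A(Y)-\theta$ is bounded in probability. Thus on cell $i$
$$n^{1/3}(\varphi_n-\bar f)=\frac{A_i(Y)^2-\theta_i^2}{4\tau n^{1/3}}=(a/\tau)^{1/2}(A_i(Y)-\theta_i)+o_P(1).$$
If $a=0$, the left side of $(**)$ tends to zero, a contradiction.

If $a>0$, the expected counts tend to infinity and the cell probabilities tend to zero. Hence $Y-\theta\to Z$ in law, and by (5.2)(a), $A(Y)-\theta\to A(\vartheta+Z)-\vartheta$ in law. By (5.2)(b), the limit of the left side of $(**)$ is at most
$$(a/\tau)^{p/2}\big(\kappa_p(2\tau^{3/2}\omega_0)^\alpha+\eta\big)+j^p\eta<\kappa_p(2a^{3/2}\omega_0)^\alpha+j^{-3}.$$
This is again a contradiction. ∎

PROOF OF THEOREM (5.1). The first inequality follows from (3.1), and the second is trivial.

Let $j=j(n)\to\infty$ so slowly that eventually $n\ge n_j$, and that the corresponding block length in (5.3) satisfies $j^p\ell_n\to0$. Let $\varphi_n$ be the corresponding estimate. None of these choices involves $\psi$. Let $\hat f_n$ be preliminary, taken from (4.4) if $p=1$ and from (4.2) otherwise.

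For $|x|\le j$, let $T_n(x)$ be the point nearest to $\varphi_n(x)$ in the interval
$$\big[\hat f_n(x)-\tfrac12jn^{-1/3},\ \hat f_n(x)+\tfrac12jn^{-1/3}\big].$$
For $|x|>j$ put $T_n(x)=\hat f_n(x)$. If $e_n(x)\le j/2$, this interval contains $f(x)$. Otherwise $n^{1/3}|T_n(x)-f(x)|\le2e_n(x)$. Therefore
$$n^\alpha|T_n-f|^p\le1\{|x|\le j\}\min\{n^{1/3}|\varphi_n-f|,j\}^p+2^pe_n^p\,1\{e_n>j/2\text{ or }|x|>j\}.$$
By (4.1), the expected integral of the last term tends to zero uniformly in $f$.

Consider the blocks which meet $[-j,j]$. Discard the block containing a given mode of $f$, the two blocks adjacent to $0$, and the blocks meeting the interval $\{f>j^4\}$. Their total length is at most $j^{-4}+5\ell_n$, so they contribute at most $j^p(j^{-4}+5\ell_n)=o(1)$.

Apply (5.3) to the other blocks. The oscillations of $\sqrt f$ on them add up to at most $2j^2$, so the remainder terms add up to $O(1/j)$. Uniformly in $f\in\mathscr H$, we obtain
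$$n^\alpha R(T_n,f)\le\kappa_p\sum_I|I|^{1-\alpha}\big(\operatorname{osc}_I(f^2/2)\big)^\alpha+o(1).$$

Choose a subsequence and densities $f_n\in\mathscr G$ along which the upper limit in the theorem is approached. By (2.1) we may assume that $f_n\to f\in\bar{\mathscr G}$. By (2.3)(b), that upper limit is at most $\kappa_pJ(f)$. The maximum of $J$ on $\bar{\mathscr G}$ exists by compactness and semicontinuity. ∎

**(5.4) COROLLARY.** *Under (1.2), $n^\alpha R_n(\mathscr H)\to\kappa_p\max_{\mathscr H}J$. If $\mathscr U_\delta$ is the ball of radius $\delta$ about $f$ in $\mathscr H$, then*
$$\lim_{\delta\downarrow0}\liminf_nn^\alpha R_n(\mathscr U_\delta)=\lim_{\delta\downarrow0}\limsup_nn^\alpha\sup_{g\in\mathscr U_\delta}R(T_n,g)=\kappa_pJ(f).$$

PROOF. Combine (5.1) with the upper semicontinuity of $J$. ∎

We now turn to Birgé's family. For $t>1$ put
$$\Lambda(t)=\min_{b>0}\,(1+b(t-1))^2\,\frac{b-1-\log b}{(b-1)^2},$$
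where the quotient is $1/2$ at $b=1$.

**(5.5) COROLLARY.** *Let $p=1$ and $SL>1$. For the decreasing densities on $[0,L]$ bounded by $S$,*
$$n^{1/3}R_n\to\kappa_1\Lambda(SL)^{1/3}.$$
*For all unimodal densities on $[0,L]$ bounded by $S$, the limit is $\kappa_1(2\Lambda(SL))^{1/3}$.*

PROOF. Apply (5.4) with $\psi=S1_{[0,L]}$. Put $W(y)=y+b(S-y)$. Then
$$\int_0^LW(f)\,dx=1+b(SL-1),\qquad\int_0^S\frac{y\,dy}{W(y)^2}=\frac{b-1-\log b}{(b-1)^2}.$$
By Hölder's inequality,
$$J(f)^3\le\Big(\int_0^LW(f)\Big)^2\int_0^L\frac{f|f'|}{W(f)^2}.$$
Each side of the mode contributes at most $\int_0^SyW(y)^{-2}dy$ to the last integral. This proves both upper bounds for $J$.

For equality, let $\mu$ be the probability measure on $[0,S]$ with density proportional to $yW(y)^{-3}$. Let $f$ be the inverse of $y\mapsto L\mu([y,S])$. Then $f|f'|$ is proportional to $W(f)^3$, so Hölder's inequality is an equality. Moreover $\int f=L\int y\,d\mu$, which tends to $0$ as $b\to0$ and to $SL$ as $b\to\infty$. Hence some $b$ gives a probability density. In the unimodal case use $f(|2x-L|)$. ∎

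The constant $\kappa_1$ can be approximated by problems of fixed dimension. For $p=1$ put $\kappa^{(k)}=\sup_vr(k,v)/(k^{2/3}v^{1/3})$.

**(5.6) PROPOSITION.** *We have $0.308<\kappa_1\le(3/\pi)^{1/3}<0.985$. For $k\ge2$,*
$$0\le\kappa_1-\kappa^{(k)}\le Ck^{-2/5}(\log k)^{1/2}.$$

PROOF. The uniform prior on $\{0,1\}$ gives $r(1,1)\ge P(Z_1>1/2)>0.308$.

For the upper bound take $\psi=\frac321_{[-1,1]}$ and $f=\frac32(1-|x|)_+^2$. Then $J(f)=(9/2)^{1/3}$ and $\int\sqrt f=(3/2)^{1/2}$. Use the kernel estimate with kernel $(1-|x|)_+$ and bandwidth $h=(2\pi n)^{-1/3}$. Its integrated absolute bias is at most $h$ on $\mathscr H(\psi)$. By the $L_1$ form of the Berry–Esseen theorem, its mean absolute deviation at a point is at most $(2/\pi)^{1/2}$ times its standard deviation, plus $C/(nh)$. The squared kernel has integral $2/3$, so the risk on $\mathscr U_\delta$ is at most
$$h+(2/(\pi nh))^{1/2}(1+C\delta^{1/2}+o(1)).$$
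The leading term is $3h$. Now (3.1) gives $\kappa_1\le(3/\pi)^{1/3}$.

For the last assertion fix $K$ and $V$. Stack $N$ independent draws from a prior on $\Theta(K,V)$, divide by $\sqrt m$, and repeat every coordinate $m$ times. By (1.5),
$$r(NmK,NV/\sqrt m)\ge N\sqrt m\,r(K,V).$$
Take $N=g(k+2)$ with $g$ an integer, and put $B=NmK/g$ and $s=(g/m)^{3/2}V/K$. Averaging over groups of $g$ coordinates bounds the left side by $\sqrt g\,(r(B,sB)+sB)$. Hence
$$s^{1/3}\frac{r(K,V)}{K^{2/3}V^{1/3}}\le\frac{r(B,sB)}B+s.$$
Choose $g$ and $m$ so that $k^{-3/5}\le s\le2k^{-3/5}$.

To bound $r(B,sB)$, cut the coordinates into stretches of length $k+2$. In each stretch estimate the two end coordinates by their observations. Enlarge the interval between these observations by $c=3(\log k)^{1/2}$ on each side, and round its length up to an integer. Use a nearly minimax rule with this range for the $k$ inner coordinates.

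Both end errors are at most $c$, except with probability $O(k^{-9/2})$. If the means in the stretch have range $\Delta$, the risk there is therefore at most $\kappa^{(k)}k^{2/3}(\Delta+5c)^{1/3}+C(1+\Delta)$. By concavity,
$$r(B,sB)/B\le\kappa^{(k)}(s+5c/k)^{1/3}+C(s+1/k).$$
Insert this above, divide by $s^{1/3}$, and take the supremum over $K$ and $V$. ∎

Condition (1.2) cannot be weakened.

**(5.7) EXAMPLE.** Let $\psi$ be any envelope for which (1.2) fails, say on the positive half-line. We show that $n^\alpha R_n(\mathscr H)\to\infty$.

Let $u_l=|\{x>0\mid\psi(x)>2^l\}|$ for $l\in\mathbb Z$. Put $g=0$ on the negative half-line and
$$g(x)=\sum_{l:\,u_l>0}2^{l-1}(1-x/u_l)_+\qquad(x>0).$$
Then $g\le\psi$, and $g|g'|\ge4^l/(32x)$ on $]u_l/4,u_l/2[$. A sum of distinct terms $4^{l\alpha}$ is at most a constant times its largest term. Hence
$$\int_0^\infty\psi^{2\alpha}x^{-\alpha}dx\le C\sum_l4^{l\alpha}u_l^{1-\alpha}\le CJ(g),$$
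and so $J(g)=\infty$. Since $\int\psi>1$, there are $t,t'>0$ with $t+t'\le1$ such that $f=tg+t'\psi$ belongs to $\mathscr H^0(\psi)$. Then $J(f)=\infty$, and (3.1) applies.

## 6. The Lévy metric

Let $\mathscr D$ be the family of decreasing densities on $[0,L]$ bounded by $S$, where $SL>1$. In this section estimates are non-increasing functions on $]0,\infty[$. The loss is the distance of [15, (2.5′)]:
$$d_u(f,g)=\inf\{\varepsilon>0\mid f(x+\varepsilon)-\varepsilon\le g(x),\ g(x+\varepsilon)-\varepsilon\le f(x)\text{ for all }x>0\}.$$
Unlike the supremum distance, it tolerates jumps of $f$ and the peaking of the m.l. estimate at the mode. Put
$$\varepsilon_n=\Big(\frac{S\log n}{3n}\Big)^{1/3}.$$

**(6.1) THEOREM.** *As $n\to\infty$,*
$$\inf_{T_n}\sup_{f\in\mathscr D}E\,d_u(T_n,f)\sim\varepsilon_n,\qquad\sup_{f\in\mathscr D}E\,d_u(\hat f_n^0,f)\sim2^{1/3}\varepsilon_n.$$

Thus the m.l. estimate with $2n$ observations has asymptotically the minimax risk for $n$ observations. The minimax part follows the pattern of the results for supremum loss in [13]. Both lower bounds use a version of a familiar mixture argument (compare [9]).

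**(6.2) LEMMA.** *Let $f$ be a density, let $B_1,\dots,B_N$ be disjoint sets with probabilities $\pi_j$, and put $f_j=f(1+u_j1_{B_j})/(1+u_j\pi_j)$. All of these may depend on $n$. Suppose that $N\to\infty$, $\max_j|u_j|\to0$, and*
$$\limsup\max_j\frac{n\pi_ju_j^2}{2\log N}<1.$$
*Then the total variation distance between $N^{-1}\sum_jP_{f_j}^n$ and $P_f^n$ tends to zero.*

PROOF. Let $\rho_j$ be the likelihood ratio of $P_{f_j}^n$ to $P_f^n$. For a small fixed $\gamma>0$ we have, under $P_f^n$ and uniformly in $j$,
$$E\rho_j^{1+\gamma}=\Big(\frac{1+\pi_j((1+u_j)^{1+\gamma}-1)}{(1+u_j\pi_j)^{1+\gamma}}\Big)^n\le\exp\Big((1+o(1))\frac{\gamma(1+\gamma)}2n\pi_ju_j^2\Big)=o(N^\gamma).$$
Put $\rho_j'=\min\{\rho_j,N\}$. Then $E(\rho_j-\rho_j')=o(1)$ and $E\rho_j'^2=o(N)$.

Each $\rho_j'$ is a monotone function of the count in $B_j$. Multinomial counts are negatively associated [12], so terms with the same sign of $u_j$ have nonpositive covariance. Treating the two signs separately, we see that the variance of $N^{-1}\sum\rho_j'$ tends to zero. Hence $N^{-1}\sum\rho_j\to1$ in $L_1$. ∎

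PROOF OF THEOREM (6.1). Let $\varepsilon=c\varepsilon_n$, and let $\delta>0$ be small.

(i) *Upper bounds.* Suppose that $d_u(\hat f_n^0,f)>z$, and put $h=(1-\delta)z$. By monotonicity there is a multiple $x\in\,]0,L]$ of $\delta z$ at which
$$\hat f_n^0(x+h)>f(x)+z\quad\text{or}\quad\hat f_n^0(x)<f(x+h)-z.$$
By (4.3),
$$P(d_u(\hat f_n^0,f)>z)\le\frac{2L}{\delta z}\exp\Big(-\frac{(1-\delta)nz^3}{2(S+z)}\Big).$$
At $z=\varepsilon$ this tends to zero if $(1-\delta)c^3>2$.

For the minimax bound put $t(x)=S$ for $x\le\varepsilon$. For $x>\varepsilon$, take the interval of length $(2-\delta)\varepsilon$ starting at the least multiple of $\delta\varepsilon$ which is at least $x-\varepsilon$. Let $t(x)$ be its empirical probability divided by its length. Put $T_n(x)=\sup_{y\ge x}t(y)$.

The interval lies in $[x-\varepsilon,x+\varepsilon]$. So if all these quotients are within $z\ge\varepsilon$ of their expectations, then $d_u(T_n,f)\le z$. By Bernstein's inequality,
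$$P(d_u(T_n,f)>z)\le\frac{2L}{\delta\varepsilon}\exp\Big(-\frac{(2-\delta)n\varepsilon z^2}{2(S+z)}\Big)\qquad(z\ge\varepsilon).$$
At $z=\varepsilon$ this tends to zero if $(1-\delta/2)c^3>1$.

Both probability bounds are $O(1/n)$ when $z$ is a large multiple of $\varepsilon_n$, and both losses are at most $L+1$ for large $n$. Under the respective condition on $c$, each expected loss is therefore at most $(c+o(1))\varepsilon_n$. Letting $\delta\to0$ proves the upper bounds.

(ii) *A staircase.* Let $N$ be the integer part of $\delta S/(2\varepsilon)$, so that $\log N\sim\frac13\log n$. For $1\le j\le N$ put
$$f^*=a_j=(1-\delta)S-2j\varepsilon\quad\text{on }B_j=\,]2(j-1)\varepsilon,2j\varepsilon[.$$
On $]2N\varepsilon,L[$ let $f^*$ be the constant which makes $\int f^*=1$. For small $\delta$ this constant is close to $1/L$, and so it is less than $(1-3\delta)S$. Thus $f^*\in\mathscr D$, and $a_j\ge(1-2\delta)S$.

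(iii) *Lower bound for the m.l. estimate.* Let $c^3<2(1-2\delta)$. Obtain $f_j$ by raising $f^*$ by $\varepsilon$ on the left half of $B_j$ and normalizing. Lemma (6.2) applies to these half-steps, with $\pi_j=\varepsilon a_j$ and $u_j=\varepsilon/a_j$.

Each $f_j$ is decreasing. Let $x$ be the point at distance $(1-\delta)\varepsilon$ from the left end of $B_j$. Under $f_j$, Lemma (4.3) with $h=\delta\varepsilon/2$ shows that $\hat f_n^0(x)\ge a_j+(1-\delta)\varepsilon$ with probability tending to one, uniformly in $j$. On this event
$$d_u(\hat f_n^0,f^*)\ge(1-2\delta)\varepsilon.$$
By (6.2), the last inequality also holds with probability tending to one under $f^*$. Let $\delta\to0$ and $c\uparrow2^{1/3}$.

(iv) *Lower bound for all estimates.* Let $c^3<1-2\delta$. For $\sigma\in\{-1,0,1\}^N$ put
$$g_\sigma=f^*+\varepsilon\sum_j\sigma_j1_{B_j},\qquad f_\sigma=g_\sigma\Big/\int g_\sigma.$$
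Since $\int g_\sigma=1+O(\varepsilon)$, all $f_\sigma$ belong to $\mathscr D$ for large $n$.

Draw $\sigma$ uniformly from $\{-1,1\}^N$. Then $\int g_\sigma=1+O_P(\varepsilon^{3/2})$, so $\|f_\sigma-g_\sigma\|\le\delta\varepsilon$ with probability tending to one. If also $d_u(T_n,f_\sigma)<(1-\delta)\varepsilon$, then for every $j$ the sign of $T_n-a_j$ at the midpoint of $B_j$ equals $\sigma_j$. It therefore suffices to show that the probability of recovering $\sigma$ tends to zero, uniformly over all procedures.

Fix $r$ and split the indices into $r$ groups of nearly equal size. Let $Q_\sigma$ be the mixture of sample distributions obtained by replacing one uniformly chosen sign in each group by zero. For a single replacement, $n\pi_ju_j^2/2\sim n\varepsilon^3/a_j$. Hence $r$ successive applications of (6.2) show that the total variation distance between $Q_\sigma$ and $P^n_{f_\sigma}$ tends to zero, uniformly in $\sigma$.

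Given the positions of the replaced signs, the data under $Q_\sigma$ are independent of those $r$ signs. So the probability of recovering $\sigma$ is at most $2^{-r}+o(1)$. Let $r\to\infty$, and then $\delta\to0$ and $c\uparrow1$. ∎

## REFERENCES

[1] ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296** 1021–1024.

[2] BIRGÉ, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

[3] BIRGÉ, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

[4] BIRGÉ, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

[5] BROWN, L., CAI, T., ZHANG, R., ZHAO, L. and ZHOU, H. (2010). The root–unroot algorithm for density estimation as implemented via wavelet block thresholding. *Probab. Theory Related Fields* **146** 401–433.

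[6] CATOR, E. (2008). Adaptivity and optimality of the monotone least squares estimator for four different models. Technical report, arXiv:0805.1855.

[7] DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

[8] DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

[9] DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

[10] GRENANDER, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39** 125–153.

[11] GROENEBOOM, P., HOOGHIEMSTRA, G. and LOPUHAÄ, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

[12] JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

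[13] KOROSTELEV, A. and NUSSBAUM, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

[14] PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

[15] REISS, R.-D. (1973). On the measurability and consistency of maximum likelihood estimates for unimodal densities. *Ann. Statist.* **1** 888–901.

[16] SAMWORTH, R. J. (2025). Nonparametric inference under shape constraints: past, present and future. arXiv:2509.26040.
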